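\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Rs}{\mathbb R}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Ds}{\mathcal D_{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{An elementary approach to the robust sigma point Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi and Zorzi showed that their robust sigma point Kalman filter solves a
minimax game over a Kullback--Leibler ball. We give a short, self-contained
proof of this theorem. Once the center of the ball is written in terms of the
estimation error and the observation, one saddle point inequality follows by
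expanding a square and the other from $\ln s\le s-1$. The argument covers every
positive tolerance and all non-Gaussian perturbations, and it shows that both
optimal strategies are unique.
\end{abstract}

\section{Introduction}

Sigma point Kalman filters estimate the state of a nonlinear system by
propagating a finite set of weighted points through a nominal model. The
unscented, cubature and Gauss--Hermite filters are the usual examples
\cite{SS}. When the model is uncertain, one can design the estimator against the
worst model in a neighborhood of the nominal one \cite{LN04,LN13,HS}. Yi and
Zorzi \cite{YZ} combined these ideas by centering a Kullback--Leibler (KL) ball
at the sigma point approximation of the joint density of state and observation.
Their main result \cite[Theorem 3]{YZ} identifies the minimax estimator and the
least favorable posterior density.

The proof in \cite{YZ} shows by a Schur complement argument that the center is a
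nondegenerate Gaussian density. It then invokes the theorem of Levy and
Nikoukhah \cite[Theorem 1]{LN04}, which contains the solution of the game. The
extensions in \cite{Z17,YZdeg} also refer to that theorem for the nondegenerate
KL case. In the account given in \cite[Section II]{LN13}, the solution depends
on a Lagrange multiplier, which is determined through the formula for the
divergence between Gaussian densities and matrix differentiation. Fau\ss, Dytso
and Poor \cite[Section III]{FDP} gave another derivation, together with a
companion lower bound. They optimize a Lagrangian over densities, take a
G\^ateaux derivative in the estimator, identify the optimal density by
Woodbury's identity, evaluate a $\chi^2$ moment generating function, and
conclude by strong duality and a scalar dual problem.

In this paper we prove the whole theorem, including the part taken from
\cite{LN04}, by direct verification. The least favorable density is obtained by
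replacing one factor in a product. Its log-likelihood ratio with respect to the
center is an increasing affine function of the loss, so the KL constraint is
itself the required bound on the risk. No minimax theorem, duality, functional
or matrix derivative, or matrix inversion lemma is needed.

The ingredients are classical, and the contribution is only the shorter route
through them. Certifying an exponentially tilted density by the nonnegativity of
the divergence is the argument behind the Gibbs (Donsker--Varadhan) variational
principle and Csisz\'ar's $I$-projections \cite{Cs}; see \cite{BC} for
worst-case expected losses. Our coordinates correspond to the block
factorization of the covariance in \cite[Section II]{LN13}, and the eigenvalue
form of the equation for the risk sensitivity parameter appears in \cite{FDP}.
Gaussian independence under a tilted law is also used in \cite{ALS} to certify
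linear decision rules.

Section \ref{sec:pb} sets up the game, Section \ref{sec:main} states and proves
the theorem, and Section \ref{sec:conc} contains the conclusion.

\emph{Notation.} For a symmetric matrix $P$, we write $P>0$ ($P\ge0$) if it is
positive definite (semidefinite); $|P|$, $\tr P$ and $\lambda_{\max}(P)$ are its
determinant, trace and largest eigenvalue. $\Nc(\mu,P)$ is the Gaussian density
with mean $\mu$ and covariance $P$, and $\varphi_P:=\Nc(0,P)$. The KL divergence
is $\Ds(\tilde p,p)=\int\tilde p\ln(\tilde p/p)$, with $0\ln0=0$. Functions are
measurable and are identified when they agree almost everywhere.

\section{Problem Formulation}\label{sec:pb}

The nominal model is
\[
x_{t+1}=f(x_t)+Bv_t,\qquad y_t=h(x_t)+Dv_t,
\]
with state $x_t\in\Rs^n$, observation $y_t\in\Rs^m$ and normalized white
Gaussian noise $v_t$. The matrices $B$ and $D$ have full row rank and
$BD^\top=0$. At time $t$, everything is conditioned on the past observations
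$y_0,\dots,y_{t-1}$.

\begin{defn}
A sigma point rule assigns to $\hat x\in\Rs^n$ and $P>0$ finitely many points
$\Xc^i=\sigma_i(\hat x,P)$, with mean weights $W_m^i$ and covariance weights
$W_c^i\ge0$, such that
\begin{equation}\label{eq:rule}
\sum_i W_c^i(\Xc^i-\hat x)(\Xc^i-\hat x)^\top\le P .
\end{equation}
\end{defn}

The condition $W_c^i\ge0$ is assumed in \cite{YZ}, and the three rules treated
there satisfy \eqref{eq:rule}. Indeed, let $\sqrt P\sqrt P^\top=P$.
\begin{itemize}
\item The unscented and cubature rules give weight $1/(2\rho^2)$ to each point
$\hat x\pm\rho(\sqrt P)_j$, where $(\sqrt P)_j$ is the $j$-th column and
$\rho>0$. The only other point, if any, is $\hat x$. Hence equality holds.
\item The Gauss--Hermite rule of order $q$ has points $\hat x+\sqrt P\nu^i$,
where the weighted nodes $\nu^i$ integrate exactly, against $\varphi_I$, all
polynomials of degree at most $2q-1$. Hence equality holds for $q\ge2$. For
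$q=1$ the sum is zero.
\end{itemize}

From the previous pair $(\hat x_{t-1|t-1},\tilde P_{t-1|t-1})$, the prediction
stage computes
$\hat\Xc_t^i=f(\sigma_i(\hat x_{t-1|t-1},\tilde P_{t-1|t-1}))$ and
\begin{equation}\label{eq:pred}
\hat x_t=\sum_iW_m^i\hat\Xc_t^i,\qquad
P_t=\sum_iW_c^i(\hat\Xc_t^i-\hat x_t)(\hat\Xc_t^i-\hat x_t)^\top+BB^\top>0 .
\end{equation}
Put $\Xc_t^i=\sigma_i(\hat x_t,P_t)$, $m_{y_t}=\sum_iW_m^ih(\Xc_t^i)$,
$\xi_i=\Xc_t^i-\hat x_t$, $\eta_i=h(\Xc_t^i)-m_{y_t}$, and
\[
K_{x_ty_t}=\sum_iW_c^i\xi_i\eta_i^\top,\qquad
K_{y_t}=\sum_iW_c^i\eta_i\eta_i^\top+DD^\top .
\]
The sigma point approximation of the density of $(x_t,y_t)$ is
\[
\bar p_t=\Nc(m_t,K_t),\qquad
m_t=\begin{bmatrix}\hat x_t\\ m_{y_t}\end{bmatrix},\qquad
K_t=\begin{bmatrix}P_t&K_{x_ty_t}\\ K_{x_ty_t}^\top&K_{y_t}\end{bmatrix}.
\]
Given a tolerance $c_t>0$, the ambiguity set $\Bc_t$ consists of all densities
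$\tilde p$ on $\Rs^{n+m}$, Gaussian or not, with
$\Ds(\tilde p,\bar p_t)\le c_t$. The set $\Gc_t$ consists of the estimators
$g:\Rs^m\to\Rs^n$ that are square integrable under every $\tilde p\in\Bc_t$. The
game \cite[Eq.~(16)]{YZ} is
\begin{equation}\label{eq:game}
\min_{g\in\Gc_t}\ \max_{\tilde p\in\Bc_t}J(\tilde p,g),\qquad
J(\tilde p,g)=\frac12\iint\|x-g(y)\|^2\,\tilde p(x,y)\,dx\,dy ,
\end{equation}
where the inner maximum is read as a supremum if it is not attained.

\section{Robust sigma point Kalman filtering}\label{sec:main}

The solution is expressed through the gain $L_t=K_{x_ty_t}K_{y_t}^{-1}$, the
matrix $P_{t|t}=P_t-L_tK_{y_t}L_t^\top$ and the function
\[
\gamma(P,\theta)=\frac12\Big(\ln|I-\theta P|
+\tr\big((I-\theta P)^{-1}-I\big)\Big),
\qquad P>0,\quad 0\le\theta<1/\lambda_{\max}(P).
\]
The range of $\theta$, left implicit in \cite{YZ}, is the one for which
$P^{-1}-\theta I>0$. The following is \cite[Theorem 3]{YZ}, with the uniqueness
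of the strategies made explicit.

\begin{thm}\label{thm:main}
Let $(\hat x_t,P_t)$ be given by \eqref{eq:pred} and let $c_t>0$. Then $K_t>0$,
$P_{t|t}>0$, and $\gamma(P_{t|t},\theta)=c_t$ has exactly one solution
$\theta_{t|t}>0$. Define $\tilde P_{t|t}=(P_{t|t}^{-1}-\theta_{t|t}I)^{-1}$ and
\begin{equation}\label{eq:star}
g^\star(y)=\hat x_t+L_t(y-m_{y_t}),\qquad
p^\star(x,y)=\varphi_{\tilde P_{t|t}}\big(x-g^\star(y)\big)\,
\varphi_{K_{y_t}}(y-m_{y_t}).
\end{equation}
Then $g^\star\in\Gc_t$, $\Ds(p^\star,\bar p_t)=c_t$, and
\begin{equation}\label{eq:saddle}
J(\tilde p,g^\star)<J(p^\star,g^\star)<J(p^\star,g)
\end{equation}
for every $\tilde p\in\Bc_t\setminus\{p^\star\}$ and every estimator
$g\ne g^\star$. Thus $\hat x_{t|t}=g^\star(y_t)$ is the unique robust estimator
for \eqref{eq:game}, and $p^\star$ is the unique least favorable density. The
error $x_t-\hat x_{t|t}$ has covariance $P_{t|t}$ under $\bar p_t$ and
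$\tilde P_{t|t}$ under $p^\star$, and the least favorable posterior density of
$x_t$ is $\Nc(\hat x_{t|t},\tilde P_{t|t})$.
\end{thm}

\begin{proof}
Write $V=P_{t|t}$ and $e=x-g^\star(y)$.

\emph{Step 1: the center is a product.} Let $(a,b)\in\Rs^n\times\Rs^m$ be
nonzero. By \eqref{eq:rule},
\[
\begin{bmatrix}a\\ b\end{bmatrix}^{\!\top}K_t\begin{bmatrix}a\\ b\end{bmatrix}
\ \ge\ \sum_iW_c^i(a^\top\xi_i+b^\top\eta_i)^2+\|D^\top b\|^2 .
\]
If $b\ne0$ the right side is positive, and if $b=0$ the left side is
$a^\top P_ta>0$. So $K_t>0$. The affine map $(x,y)\mapsto(e,y)$ has determinant
one, so $(e,y)$ is nondegenerate Gaussian under $\bar p_t$. Here $e$ has mean
zero, covariance $V$, and cross-covariance $K_{x_ty_t}-L_tK_{y_t}=0$ with $y$.
Therefore $V>0$ and
\begin{equation}\label{eq:prod}
\bar p_t(x,y)=\varphi_V(e)\,\varphi_{K_{y_t}}(y-m_{y_t}).
\end{equation}

\emph{Step 2: the parameter.} If $d_1,\dots,d_n>0$ are the eigenvalues of $V$,
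then
\[
2\gamma(V,\theta)=\sum_j(s_j-1-\ln s_j),\qquad s_j=(1-\theta d_j)^{-1}.
\]
As $\theta$ runs through $[0,1/\lambda_{\max}(V))$, each $s_j$ increases
strictly and continuously from $1$, and the largest tends to infinity. The
function $s-1-\ln s$ increases strictly from $0$ to $\infty$ on $[1,\infty)$. So
$\gamma(V,\cdot)$ takes the value $c_t$ exactly once. From now on,
$\theta=\theta_{t|t}>0$, $\tilde V=\tilde P_{t|t}>0$ and
$J^\star=\frac12\tr\tilde V$.

\emph{Step 3: the estimator.} By \eqref{eq:star}, under $p^\star$ the error $e$
has density $\varphi_{\tilde V}$ and is independent of $y$. This gives the
stated covariance and posterior density. Expanding
$\|x-g(y)\|^2=\|e+g^\star(y)-g(y)\|^2$ and integrating first over $e$, we obtain
\[
J(p^\star,g)=J^\star+\frac12\int\|g(y)-g^\star(y)\|^2\,
\varphi_{K_{y_t}}(y-m_{y_t})\,dy .
\]
Hence $J(p^\star,g^\star)=J^\star$, and the second inequality in
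\eqref{eq:saddle} holds.

\emph{Step 4: the least favorable density.} Dividing \eqref{eq:star} by
\eqref{eq:prod} gives
\begin{equation}\label{eq:llr}
\ln\frac{p^\star}{\bar p_t}
=\frac\theta2\|e\|^2+\frac12\ln|I-\theta V|
=c_t+\theta\Big(\frac12\|e\|^2-J^\star\Big).
\end{equation}
The second equality is the equation $\gamma(V,\theta)=c_t$, because
$(I-\theta V)^{-1}-I=\theta\tilde V$. Averaging \eqref{eq:llr} under $p^\star$
gives $\Ds(p^\star,\bar p_t)=c_t$.

Let $\tilde p\in\Bc_t$. For any positive density $r$, the inequality
$\ln s\le s-1$ at $s=r/\tilde p$ gives, pointwise,
\begin{equation}\label{eq:gibbs}
\tilde p\ln\frac r{\bar p_t}\ \le\ \tilde p\ln\frac{\tilde p}{\bar p_t}+r-\tilde p .
\end{equation}
This is strict wherever $\tilde p\ne r$; where $\tilde p=0$ it reads $0<r$. The
right side is integrable, with integral $\Ds(\tilde p,\bar p_t)\le c_t$. For
$r=p^\star$ the left side is bounded below by a multiple of $\tilde p$, by
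\eqref{eq:llr}, so it is integrable too. If $\tilde p\neq p^\star$, integration
yields
\[
c_t+\theta\big(J(\tilde p,g^\star)-J^\star\big)<\Ds(\tilde p,\bar p_t)\le c_t ,
\]
which is the first inequality in \eqref{eq:saddle}.

Finally, for $r=\Nc(m_t,2K_t)$ the function $\ln(r/\bar p_t)$ equals
$\frac14(w-m_t)^\top K_t^{-1}(w-m_t)$ plus a constant, where $w=(x,y)$. So
\eqref{eq:gibbs} also shows that every $\tilde p\in\Bc_t$ has finite second
moments. Since $g^\star$ is affine, it belongs to $\Gc_t$.
\end{proof}

Since $\tilde P_{t|t}>0$, the pair $(\hat x_{t|t},\tilde P_{t|t})$ can be
inserted into \eqref{eq:pred} at time $t+1$. The resulting recursion is the
robust sigma point Kalman filter of \cite[Algorithm 1]{YZ}.

\begin{rem}
The model and the sigma point rule enter the proof only through $K_t>0$.
Theorem \ref{thm:main} therefore holds for any rule whose center $\bar p_t$ is a
nondegenerate Gaussian density. It also holds at the initial time for any
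$P_0>0$, and for time-varying models with known inputs.
\end{rem}

\section{Conclusion}\label{sec:conc}

We gave a direct proof that the robust sigma point Kalman filter of Yi and Zorzi
solves its minimax game. Under the sigma point approximation, the estimation
error and the observation are independent, and the least favorable density
changes only the law of the error. Independence makes the nominal estimator
optimal against this density, while the likelihood ratio \eqref{eq:llr} makes
this density the worst one for the nominal estimator.

\end{document}
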